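# Anchored Dual-Feedback Conformal Inference: Near-Optimal Stability under Feature-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods maintain coverage by continually revising a threshold, which makes their intervals oscillate. We ask how much of this movement is necessary when the threshold is linear in $d$ features and coverage must hold along every feature. Our benchmark $P_D$ is the length of the shortest parameter path that, knowing the whole stream in advance, keeps the cumulative feature-weighted coverage error within $D$. We propose *Anchored Dual-feedback Conformal Inference* (ADCI). Consider any stream of known length $T$, with scores in $[-B,B]$ and features in the Euclidean unit ball, and any chosen $D\ge1$. The total movement of ADCI is $O(\min\{d,\sqrt{d\log T}\})\,P_D+B/T$. Its cumulative coverage error on every window of $n$ rounds is $O(\sqrt{Dn\log(dT)})$, and it also satisfies a dynamic regret bound. Both the movement ratio and the coverage error are optimal up to logarithmic factors when $d\ge2$ and $T$ exceeds a constant multiple of $dD\log(dT)$. An error of $o(\sqrt{DT})$ rules out every finite ratio to $P_D$, and a ratio $C\ge1$ well below $\sqrt d$ forces an error of order $T/C$. The upper bounds extend to non-negative convex Lipschitz losses.

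## 1 Introduction

Prediction intervals for time series are used to book reserves and to set risk limits. They should cover at the stated rate, be narrow, and change no more than the data require. Conformal inference provides coverage for exchangeable data [26]. For arbitrary streams, online conformal methods obtain long-run coverage by feedback: the threshold rises after a miss and falls after a hit [2, 14]. Because this feedback never stops, the intervals oscillate even when the data do not change.

Du, Luo and Aickelin [12] made this oscillation their main concern. Their method, DDCI, combines the *actual feedback* from the current interval with an *estimated feedback* from an empirical quantile. Their experiments show a lower mean absolute successive difference (MASD) of the interval width. Their analysis, however, gives no guarantee on MASD, and its coverage bound contains a constant bias. This leaves a basic question. How much movement does coverage require on a given stream, and can an online method manage with that amount?

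We study this question for thresholds that depend on features, such as lagged residuals or group memberships. We compare an online method with the smoothest valid sequence of thresholds in hindsight. That sequence may anticipate every distribution shift, and the set of valid sequences is not convex. Our contributions are as follows, for bounded scores and features.

- We propose ADCI, whose movement is within a factor $O(\min\{d,\sqrt{d\log T}\})$ of the hindsight optimum $P_D$ on every stream, up to an additive $B/T$. It also satisfies a dynamic regret bound for the pinball loss (Theorem 4.5).
- We prove that ADCI has feature-conditional coverage error $O(\sqrt{Dn\log(dT)})$ on every window of $n$ rounds, with no bias term (Theorem 4.6).
- We prove lower bounds that match the movement ratio and the coverage error up to logarithmic factors, for $d\ge2$ and sufficiently long streams (Theorems 4.7 and 4.8). If either requirement is tightened beyond these bounds, no deterministic method improves on tuned online gradient descent by more than a constant factor in the worst case (Remark 4.10).

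## 2 Related Work

### 2.1 Conformal Prediction

Conformal prediction converts the scores of any model into sets with marginal coverage [26]. Gibbs, Cherian and Candès [15] extended the guarantee to all weight functions in a finite-dimensional linear class. We use the online form of their criterion.

### 2.2 Conformal Inference under Non-exchangeability

Adaptive conformal inference [14] was followed by PID control [2], decaying step sizes [1], strongly adaptive methods [8] and magnitude-aware feedback [12, 27]. Group-conditional and feature-conditional online guarantees appear in [4, 6, 7, 22]. They are instances of gradient equilibrium [3], which asks that the gradients of a sequence of losses average to zero.

Gui, Barber and Ma [16] and Liang, Ren and Chen [19] determined how long-run coverage trades off against training-conditional coverage. Srinivas [25] compared interval size with a hindsight benchmark. To our knowledge, none of these works bounds movement in terms of the shortest valid path.

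The use of an empirical threshold as an anchor comes from [12]. Splitting a threshold into a forecast and an error integrator comes from [2].

### 2.3 Online Learning with Movement Costs

Convex body chasing admits a competitive ratio $O(\min\{d,\sqrt{d\log T}\})$ [5, 23], and $\Omega(\sqrt d)$ is necessary [13]. Applied to pinball losses, chasing algorithms bound movement by the *total* offline cost. That cost is typically of order $T$ even when the offline path is constant. These algorithms also give no coverage guarantee.

Our anchor starts from Sellke's functional Steiner point [23], which averages the minimisers of tilted work functions. We add a lazy choice of the tilt. The comparison of shifted perturbations in its analysis resembles that of Kalai and Vempala [18].

Our offset is a variant of parameter-free learning with switching costs [10, 17, 28]. We add up several such learners, as in [9], and read coverage from their wealth, as in [20]. The lower bounds adapt Spencer's balancing adversary [24] and the construction of [13].

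## 3 Problem Setup

**Conformal Inference for Time Series.** In round $t=1,\dots,T$, the learner sees a feature vector $x_t\in\mathbb R^d$ and issues the set of labels whose score is at most
$$q_t=\langle\theta_t,x_t\rangle .$$
It then observes the true score $s_t$. For a target level $\alpha\in(0,1)$, put
$$\mathrm{err}_t=\mathbb 1\{s_t>q_t\},\qquad g_t=(\mathrm{err}_t-\alpha)x_t,\qquad S_I=\sum_{t\in I}g_t,\qquad S_t=S_{\{1,\dots,t\}}.$$
The *coverage error* on a window $I$ is $\|S_I\|$. It bounds $|\sum_{t\in I}\langle a,x_t\rangle(\mathrm{err}_t-\alpha)|$ for all unit vectors $a$. Norms are Euclidean unless stated otherwise.

Efficiency is measured by the pinball loss
$$\ell_t(\theta)=(s_t-\langle\theta,x_t\rangle)\big(\mathbb 1\{s_t>\langle\theta,x_t\rangle\}-\alpha\big).$$
Note that $-g_t\in\partial\ell_t(\theta_t)$.

**Stability.** The *movement* of a path $y=(y_1,\dots,y_T)$ is
$$P(y)=\sum_{t=1}^T\|y_t-y_{t-1}\|,\qquad y_0=0.$$
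At any fixed feature vector in the unit ball, the MASD of the threshold is at most $P(\theta)/(T-1)$. Thus $P(\theta)$ measures the variation caused by recalibration.

**The Hindsight Benchmark.** A path $u$ is *$D$-valid* if there are subgradients $\gamma_t\in\partial\ell_t(u_t)$ such that
$$\Big\|\sum_{i\le t}\gamma_i\Big\|\le D\qquad\text{for all }t\le T.$$
For the pinball loss, this says that $u$ has cumulative coverage error at most $D$, where a tie may count as any fraction of a miss. We define
$$P_D=\inf\{P(u):u\text{ is }D\text{-valid}\}.$$
Allowing fractional ties only lowers $P_D$, which strengthens our upper bounds. Our lower bounds do not need them.

**Online Conformal Inference.** The standard baseline is online gradient descent (OGD), with $\theta_1=0$ and $\theta_{t+1}=\theta_t+\eta g_t$.

## 4 Methodology

### 4.1 Anchored Dual-feedback Conformal Inference

The inputs are $T\ge2$, a score bound $B>0$ and a tolerance $D\ge1$. Set
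$$\kappa=\min\{d,\sqrt{2d\ln T}\},\qquad r=3\kappa D,\qquad \lambda=3r,\qquad L=\ln(edT),\qquad \varepsilon=B/T.$$

The *estimated feedback* is an anchor $c_t$ computed from past scores. For $\|p\|<\lambda$, let $W_0(p)=0$ and
$$W_t(p)=\min_{y_1,\dots,y_t}\ \sum_{i=1}^t\Big(\ell_i(y_i)+\lambda\|y_i-y_{i-1}\|\Big)-\langle p,y_t\rangle . \tag{1}$$
This is a quantile regression with a total variation penalty and a linear tilt $p$. Write $y_t(p)$ for the last point of a minimiser.

Let $\xi$ be uniform on the ball of radius $r$, and put $\widehat W_t(p)=\mathbb E\,W_t(p+\xi)$. Starting from $p_0=c_0=0$, define
$$p_t\in\operatorname*{arg\,max}_{\|p\|\le2D}\ \widehat W_t(p)+\langle p,c_{t-1}\rangle,\qquad c_t=-\nabla\widehat W_t(p_t)=\mathbb E\,y_t(p_t+\xi). \tag{2}$$
The anchor stays still whenever some tilt of size at most $2D$ reproduces its previous value. It therefore ignores fluctuations of the size that a $D$-valid path may also ignore.

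The *actual feedback* is an offset driven by the miscoverage indicators. Let $\mathcal J$ be the set of dyadic intervals $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,T\}$ of length at least $8DL$. For $J\in\mathcal J$ of length $n$, put
$$b_J=\sqrt{L/(2Dn)},\qquad \Phi_J(S)=\cosh(b_J\|S\|).$$
If $t$ is the $j$-th round of $J$, let
$$z_t^J=\frac{\varepsilon}{T}\,e^{-6Lj/n}\,\nabla\Phi_J\Big(\sum_{i\in J,\ i<t}g_i\Big), \tag{3}$$
and let $z_t^J=0$ for $t\notin J$. This offset starts very small and grows exponentially with the coverage error accumulated in $J$.

ADCI is the deterministic rule
$$\theta_t=\underbrace{c_{t-1}}_{\text{Estimated feedback}}+\underbrace{\sum_{J\in\mathcal J}z_t^J}_{\text{Actual feedback}}. \tag{4}$$
The estimate sets the centre of the update. It never enters the error sums in (3), so it introduces no coverage bias.

### 4.2 Theoretical Analysis

All proofs are in Appendix A. We begin with the assumptions.

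**Assumption 4.1.** *For all $t$, $\|x_t\|\le1$ and $|s_t|\le B$.*

The upper bounds for ADCI use only the following consequence, so they also apply to other losses.

**Assumption 4.2.** *Each $\ell_t:\mathbb R^d\to[0,\infty)$ is convex and $1$-Lipschitz, with $\ell_t(0)\le B$ and $-g_t\in\partial\ell_t(\theta_t)$. The function $\ell_t$ is revealed after round $t$.*

The benchmark is always finite.

**Proposition 4.3.** *Under Assumption 4.2, there is a $D$-valid path $u$ with $P(u)\le2BT/D$.*

For a $D$-valid path $u$ with subgradients $\gamma_t$, define
$$R_t(y)=\ell_t(y)-\ell_t(u_t)-\langle\gamma_t,y-u_t\rangle\ \ge0 .$$
For the pinball loss without ties, $R_t(y)$ is zero when $y$ and $u_t$ agree on whether $s_t$ is covered. Otherwise it is the distance from $s_t$ to the threshold given by $y$.

**Proposition 4.4.** *Under Assumption 4.2, every $D$-valid path $u$ satisfies*
$$P(c)\le100\,\kappa P(u),\qquad \sum_{t=1}^TR_t(c_t)\le100\,\kappa D\,P(u).$$

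#### 4.2.1 Stability and Regret Bound

**Theorem 4.5.** *Under Assumption 4.2, on every stream ADCI satisfies*
$$P(\theta)\le400\,\kappa\,P_D+\frac BT .$$
*Moreover, for every path $v$,*
$$\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(v_t)\big)\le2D\,P(v)+1100\,\kappa D\,P_D+\frac{3B}T .$$

Neither bound has a term that grows with $T$ merely because time passes, apart from the $\sqrt{\ln T}$ inside $\kappa\le d$. For two-sided intervals, run one copy at level $\alpha/2$ for each end. The Winkler score is then $2/\alpha$ times the sum of the two pinball losses, so the regret bound applies to it as well.

#### 4.2.2 Long-run Coverage Analysis

**Theorem 4.6.** *Under Assumption 4.2, on every stream and every window $I\subseteq\{1,\dots,T\}$ of consecutive rounds, ADCI satisfies*
$$\|S_I\|\le140\sqrt{D\,|I|\,\ln(edT)}.$$

This bound holds however large $P_D$ is. The average error on a window vanishes once its length is much larger than $D\ln(edT)$.

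#### 4.2.3 Lower Bounds

In this subsection the loss is the pinball loss and all streams satisfy Assumption 4.1. The learner may choose $\theta_t$ after seeing $x_t$ and all earlier scores.

The first result shows that the loss in accuracy from $D$ to $\sqrt{DT}$ cannot be avoided.

**Theorem 4.7.** *Let $d\ge2$, and let $m$ be an integer with $1\le m\le\min\{D,T/4\}$.*

*(i) For every deterministic algorithm, there is a stream with $P_D=0$ on which*
$$\|S_T\|\ge\tfrac14\sqrt{mT}\qquad\text{or}\qquad P(\theta)\ge\frac{BT}{16m}.$$

*(ii) For every randomised algorithm, there is a fixed stream with $P_D=0$ on which*
$$\mathbb E\|S_T\|\ge\tfrac14\sqrt{mT}\qquad\text{or}\qquad \mathbb E\,P(\theta)>B/8 .$$

The second result concerns the dependence on the dimension.

**Theorem 4.8.** *Let $k$ be an integer with $1\le k\le\min\{d,T/2\}$. For every algorithm, possibly randomised, there is a fixed stream with $P_D\le B\sqrt k$ on which, with probability at least $1/2$,*
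$$\|S_T\|\ge\frac{T}{8\sqrt k}\qquad\text{or}\qquad P(\theta)\ge\frac{Bk}4 .$$

For comparison, we record what OGD achieves. The first bound below is the standard norm argument (see [22]).

**Proposition 4.9.** *Under Assumption 4.1, OGD satisfies $P(\theta)\le\eta T$ and*
$$\max_t\|S_t\|\le\min\Big\{\sqrt{T(1+2B/\eta)},\ \sqrt{5DT}+8P_D/\eta\Big\}.$$

**Remark 4.10.** Let $d\ge2$ and $D\le T/4$. The results above describe three regimes.

1. *Coverage error well below $\sqrt{DT}$.* By Theorem 4.7(ii), no guarantee of the form $\mathbb E P(\theta)\le C\,P_D+B/8$ is possible for any finite $C$. A deterministic method with error below $\sqrt{mT}/4$, where $m\le D$, must move $BT/(16m)$ on a stream with $P_D=0$. OGD with $\eta=B/m$ matches both quantities up to constants.
2. *Ratio well below $\sqrt d$.* Suppose $C\ge1$ and $26C^2\le\min\{d,T/2\}$. Taking $k=\lceil25C^2\rceil$ in Theorem 4.8 shows that the guarantee $P(\theta)\le C\,P_D+B$ forces an error of at least $T/(41C)$. When $P_D>0$, OGD with the oracle step $\eta=C\,P_D/T$ has ratio $C$ and error $O(T/C+\sqrt{DT})$.
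3. *Both requirements relaxed.* ADCI has ratio $O(\sqrt{d\ln T})$ and error $O(\sqrt{DTL})$, without knowing $P_D$. Once $T$ exceeds a constant multiple of $dDL$, this error is below $T/(8\sqrt d)$. The ratio is then optimal within $O(\sqrt{\ln T})$, and the error is optimal within $O(\sqrt L)$.

## 5 Applications

This section gives analytical consequences. We report no numerical experiments.

### 5.1 A Synthetic Stream

Take $d=1$, $x_t=1$, $s_t=B$ and $D=1$, so that $P_D\le B$. OGD misses until its threshold reaches $B$, so its largest error is at least $\min\{(1-\alpha)T,B/\eta\}$. It also moves at least $\eta\min\{\alpha,1-\alpha\}$ at every update. For fixed $\alpha$, an error of $O(\sqrt{T\ln T})$ therefore costs OGD a movement of $\Omega(B\sqrt{T/\ln T})$. ADCI attains this error with movement at most $401B$.

### 5.2 Stochastic Streams with Drift

**Corollary 5.1.** *Let a random stream satisfy Assumption 4.1. Suppose that a predictable path $u$ satisfies*
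$$\mathbb E\big[(\mathbb 1\{s_t>\langle u_t,x_t\rangle\}-\alpha)x_t\mid\text{past}\big]=0\qquad\text{for all }t.$$
*For $\delta\in(0,1)$, run ADCI with $D=\sqrt{2T\ln(2/\delta)}$. With probability at least $1-\delta$,*
$$P(\theta)\le400\,\kappa P(u)+B/T.$$
*On every stream, $\|S_T\|/T=O\big(T^{-1/4}L^{1/2}\ln^{1/4}(2/\delta)\big)$.*

The hypothesis holds when $\langle u_t,x_t\rangle$ is a true conditional quantile with exceedance probability $\alpha$. No mixing condition or density bound is needed. The thresholds are then as smooth as the truth up to the factor $400\kappa$ and the additive $B/T$, in the spirit of Donoho [11].

### 5.3 Overlapping Groups

**Corollary 5.2.** *Let $x_t\in[0,1]^d$ record membership of $d$ arbitrary groups, and let $|s_t|\le B$. Measure movement in $\ell_1$, and coverage error and $D$-validity in $\ell_\infty$. Then a coordinatewise version of ADCI satisfies Theorems 4.5 and 4.6 with $\kappa=d$.*

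Every group thus has error at most $140\sqrt{D|I|\ln(edT)}$ on every window.

## 6 Conclusion

An estimated anchor and an actual-feedback offset together give feature-conditional coverage with movement close to the hindsight optimum. For $d\ge2$ and long streams, the movement ratio and the coverage error are both optimal up to logarithmic factors.

The results have several limits. The lower bounds use signed features and a benchmark that anticipates the stream. We claim no optimality for $d=1$, for Corollaries 5.1 and 5.2, or for the regret bound. The constants are large. The analysis assumes that (2) is evaluated exactly, and we give no running-time bound. Whether the same guarantees are attainable from miscoverage indicators alone remains open.

## A Theoretical Analysis

Whenever a $D$-valid path $u$ with subgradients $\gamma_t$ is fixed, we write
$$P=P(u),\qquad U_t=\sum_{i\le t}\gamma_i,\qquad a_t=\ell_t(u_t)-\langle\gamma_t,u_t\rangle .$$
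Then $U_0=0$, $\|U_t\|\le D$, $\|\gamma_t\|\le1$, and
$$\ell_t(y)=a_t+\langle\gamma_t,y\rangle+R_t(y). \tag{5}$$
The function $R_t$ is convex, non-negative and $2$-Lipschitz. For any path $y$ and any $t\le T$, summation by parts gives
$$\sum_{i\le t}\langle\gamma_i,y_i\rangle=\langle U_t,y_t\rangle-\sum_{i\le t}\langle U_{i-1},y_i-y_{i-1}\rangle,\qquad\text{so}\qquad\Big|\sum_{i\le t}\langle\gamma_i,y_i\rangle\Big|\le2D\,P(y). \tag{6}$$
Since $T\ge2$, we have $\kappa^2\ge d$, and in particular $r\ge3D$.

### A.1 Proposition 4.3

*Proof of Proposition 4.3.* The convex function $\sum_t\ell_t(u_t)+\frac D2P(u)$ is coercive, so it has a minimiser $u$. Comparison with the zero path gives $\frac D2P(u)\le BT$.

By optimality, there are $\gamma_t\in\partial\ell_t(u_t)$ and vectors $n_t$ with $\|n_t\|\le1$ and $n_{T+1}=0$ such that
$$\gamma_t+\tfrac D2(n_t-n_{t+1})=0 .$$
Hence $U_t=\frac D2(n_{t+1}-n_1)$ has norm at most $D$. ∎

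### A.2 The Estimated Feedback for Proposition 4.4

We first check that (2) is well defined. The objective in (1) is at least $(\lambda-\|p\|)\sum_i\|y_i-y_{i-1}\|$, so its minimum is attained. The function $W_t$ is finite and concave on $\|p\|<\lambda$. It is therefore locally Lipschitz and differentiable almost everywhere, with gradient $-y_t(p)$. By dominated convergence, $\widehat W_t$ is concave and differentiable on $\|p\|<2r$, with the gradient stated in (2).

*Proof of Proposition 4.4.*

**Step 1: the work function increases in a moving frame.** For $\|\zeta\|\le2r$, define
$$\beta_t(\zeta)=W_t(U_t+\zeta)-W_{t-1}(U_{t-1}+\zeta)-a_t .$$
Both arguments have norm at most $2r+D<\lambda$.

Let $y$ be a minimiser for $W_t(U_t+\zeta)$, and put $p'=U_{t-1}+\zeta$. Since $\|p'\|\le\lambda$,
$$\lambda\|y_t-y_{t-1}\|-\langle p',y_t\rangle\ge-\langle p',y_{t-1}\rangle .$$
It follows that
$$W_t(U_t+\zeta)\ge W_{t-1}(p')+\ell_t(y_t)-\langle\gamma_t,y_t\rangle .$$
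By (5), this means
$$\beta_t(\zeta)\ge R_t\big(y_t(U_t+\zeta)\big)\ge0 . \tag{7}$$

The $\beta_t$ telescope. Using $u$ as a candidate in (1), and then the identity in (6), we get
$$\begin{aligned}
\sum_{t=1}^T\beta_t(\zeta)&=W_T(U_T+\zeta)-\sum_ta_t\\
&\le\lambda P-\langle\zeta,u_T\rangle-\sum_t\langle U_{t-1},u_t-u_{t-1}\rangle\ \le\ (\lambda+2r+D)P\ \le\ 2\lambda P .
\end{aligned} \tag{8}$$
In particular, each $\beta_t(\zeta)$ is at most $2\lambda P$.

**Step 2: smoothing removes the need to know the frame.** Put $w_t=p_t-U_t$, so that $\|w_t\|\le3D\le r$. Let $\bar\beta_t=\mathbb E\,\beta_t(w_t+\xi)$. We claim that
$$\sum_t\bar\beta_t\le100\,\kappa DP . \tag{9}$$

Let $h=\kappa/d\le1$ and $r'=r\sqrt{1+3/d}\le2r$. If $\langle\xi,w_t\rangle\le3Dhr$, then
$$\|w_t+\xi\|^2\le r^2+6Dhr+9D^2=r^2\big(1+2/d+1/\kappa^2\big)\le r'^2 .$$
For a unit vector $e$, the cap $\{\|x\|\le r,\ \langle x,e\rangle\ge hr\}$ lies in the ball with centre $hre$ and radius $r\sqrt{1-h^2}$. Therefore
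$$\Pr\big(\|w_t+\xi\|>r'\big)\le(1-h^2)^{d/2}\le1/T .$$
The last inequality holds because either $h=1$ or $h^2=2\ln T/d$.

Let $\xi'$ be uniform on the ball of radius $r'$. On that ball, the density of $w_t+\xi$ is at most $(r'/r)^d\le e^{3/2}$ times the density of $\xi'$. Since $0\le\beta_t\le2\lambda P$,
$$\bar\beta_t\le e^{3/2}\,\mathbb E\,\beta_t(\xi')+2\lambda P/T .$$
The law of $\xi'$ does not depend on $t$. Summing and applying (8) gives
$$\sum_t\bar\beta_t\le(e^{3/2}+1)\,18\kappa DP,$$
which proves (9).

By (7) and Jensen's inequality,
$$\bar\beta_t\ge\mathbb E\,R_t\big(y_t(p_t+\xi)\big)\ge R_t(c_t).$$
Together with (9), this proves the second claim of the proposition.

**Step 3: movement.** Let $H_t=\widehat W_t(p_t)+\langle p_t,c_t\rangle$, so that $H_0=0$. Since $\widehat W_t$ is concave and $c_t=-\nabla\widehat W_t(p_t)$,
$$H_t\ge\widehat W_t(p)+\langle p,c_t\rangle\qquad\text{whenever }\|p\|<2r . \tag{10}$$
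The objective in (2) has gradient $c_{t-1}-c_t$ at $p_t$. First-order optimality over the ball of radius $2D$ gives
$$\langle p_t,c_{t-1}-c_t\rangle=2D\|c_t-c_{t-1}\| .$$
By the definition of $\bar\beta_t$, we also have $\widehat W_t(p_t)=\widehat W_{t-1}(p_t-\gamma_t)+a_t+\bar\beta_t$. Applying (10) at time $t-1$ with $p=p_t-\gamma_t$ yields
$$H_t+2D\|c_t-c_{t-1}\|=\widehat W_t(p_t)+\langle p_t,c_{t-1}\rangle\le H_{t-1}+\langle\gamma_t,c_{t-1}\rangle+a_t+\bar\beta_t .$$

By (10), (7) and the first line of (8),
$$H_T\ge\widehat W_T(U_T)+\langle U_T,c_T\rangle\ge\sum_ta_t+\langle U_T,c_T\rangle .$$
Moreover,
$$\sum_t\langle\gamma_t,c_{t-1}\rangle-\langle U_T,c_T\rangle=-\sum_t\langle U_t,c_t-c_{t-1}\rangle\le D\,P(c).$$
Summing the one-step inequality therefore gives $2D\,P(c)\le D\,P(c)+\sum_t\bar\beta_t$. The first claim now follows from (9). ∎

### A.3 The Actual Feedback

For an offset path $z$, put $z_{T+1}=0$ and let $P^\circ(z)=\sum_{t=1}^{T+1}\|z_t-z_{t-1}\|$. For $J\in\mathcal J$, let
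$$V_J=\frac\varepsilon T\,e^{-6L}\cosh(b_J\|S_J\|).$$

**Lemma A.1.** *For every $J\in\mathcal J$ and all vectors $g_t$ with $\|g_t\|\le1$,*
$$2D\,P^\circ(z^J)+\tfrac12V_J\le\frac\varepsilon T+\sum_t\langle g_t,z_t^J\rangle .$$

*Proof.* Drop the index $J$ and number its rounds $1,\dots,n$. Here $S_j$ denotes the sum of the first $j$ feedback vectors in $J$. Put
$$\mu=6L/n=12Db^2,\qquad \omega_j=\frac\varepsilon Te^{-\mu j},\qquad V_j=\omega_j\Phi(S_j).$$
Then $z_j=\omega_j\nabla\Phi(S_{j-1})$, and we use the same formula to define an auxiliary vector $z_{n+1}$. Since $n\ge8DL$, we have $2Db\le1/2$.

The Hessian of $\Phi$ has eigenvalues $b^2\cosh(b\|S\|)$ and $b\sinh(b\|S\|)/\|S\|$. Both lie in $[0,b^2\Phi(S)]$. Also $\|\nabla\Phi\|\le b\Phi$, and $\Phi$ grows by a factor of at most $e^b\le2$ over a unit step. Hence
$$\Phi(S_j)\le(1+b^2)\Phi(S_{j-1})+\langle\nabla\Phi(S_{j-1}),g_j\rangle,\qquad \|\nabla\Phi(S_j)-\nabla\Phi(S_{j-1})\|\le2b^2\Phi(S_{j-1}).$$
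Since $0\le\omega_j-\omega_{j+1}\le\mu\omega_j$, the second inequality gives
$$\|z_{j+1}-z_j\|\le\omega_j(2b^2+\mu b)\Phi(S_{j-1}).$$
Combining these bounds,
$$\begin{aligned}
V_j-\langle g_j,z_j\rangle+2D\|z_{j+1}-z_j\|&\le e^{-\mu}V_{j-1}\big(1+b^2+4Db^2+2Db\mu\big)\\
&\le e^{-\mu}(1+\mu)V_{j-1}\ \le\ V_{j-1}.
\end{aligned}$$

Sum over $j\le n$, and note that $z_1=0$ and $V_0=\varepsilon/T$. The true offset ends at zero instead of $z_{n+1}$. This adds at most $2D\|z_{n+1}\|\le2DbV_n\le V_n/2$ to the movement term. ∎

### A.4 Stability and Dynamic Regret for Theorem 4.5

*Proof of Theorem 4.5.* Let $z_t=\sum_Jz_t^J$. There are at most $T$ intervals in $\mathcal J$, so Lemma A.1 gives
$$2D\,P^\circ(z)+\tfrac12\sum_JV_J\le\varepsilon+\sum_t\langle g_t,z_t\rangle .$$
Since $-g_t\in\partial\ell_t(\theta_t)$ and $\theta_t=c_{t-1}+z_t$, equation (5) gives
$$\langle g_t,z_t\rangle\le\ell_t(c_{t-1})-\ell_t(\theta_t)=R_t(c_{t-1})-R_t(\theta_t)-\langle\gamma_t,z_t\rangle .$$
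We bound the sums of the first and last terms. Summation by parts gives
$$-\sum_t\langle\gamma_t,z_t\rangle=\sum_{t=1}^T\langle U_t,z_{t+1}-z_t\rangle\le D\,P^\circ(z).$$
Proposition 4.4 gives
$$\sum_tR_t(c_{t-1})\le\sum_tR_t(c_t)+2P(c)\le300\,\kappa DP .$$
We obtain one inequality that controls efficiency, stability and coverage together:
$$\sum_tR_t(\theta_t)+D\,P^\circ(z)+\tfrac12\sum_JV_J\le\varepsilon+300\,\kappa DP . \tag{11}$$

All terms on the left are non-negative. Therefore
$$P(\theta)\le P(c)+P^\circ(z)\le400\,\kappa P+\varepsilon/D .$$
For any path $v$, equations (5), (6) and (11) give
$$\begin{aligned}
\sum_t\big(\ell_t(\theta_t)-\ell_t(v_t)\big)&\le\sum_tR_t(\theta_t)+2D\big(P(\theta)+P(v)\big)\\
&\le1100\,\kappa DP+3\varepsilon+2D\,P(v).
\end{aligned}$$
The algorithm does not depend on $u$, so we may take the infimum over all $D$-valid paths. ∎

### A.5 Coverage Analysis for Theorem 4.6

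*Proof of Theorem 4.6.* Apply (11) to the path from Proposition 4.3. Then $300\kappa DP/\varepsilon\le600dT^2$. For every $J\in\mathcal J$, it follows that
$$e^{b_J\|S_J\|}\le4T(1+600dT^2)\,e^{6L}\le e^{14L}.$$
Hence $\|S_J\|\le14L/b_J\le20\sqrt{DL|J|}$.

The same bound holds for dyadic intervals shorter than $8DL$, because then $\|S_J\|\le|J|\le\sqrt{8DL|J|}$.

Every window $I$ is a disjoint union of dyadic intervals, with at most two of each length. Therefore
$$\|S_I\|\le20\sqrt{DL}\cdot2\sqrt{|I|}\sum_{i\ge0}2^{-i/2}\le140\sqrt{DL|I|}. \qquad ∎$$

### A.6 Lower Bounds for Theorems 4.7 and 4.8

For a unit vector $e$ and $|\tau|\le B$, an *$(e,\tau)$-pair* consists of the two rounds
$$(x,s)=(e,\tau),\qquad(x,s)=(-e,-\tau).$$
Its contribution to the coverage error is $(\mathrm{err}-\mathrm{err}')e\in\{-e,0,e\}$. We use three cases.

- If $\langle\theta,e\rangle<\tau$ in both rounds, they contribute $(1-\alpha)e$ and $\alpha e$, with total $e$.
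- If $\langle\theta,e\rangle>\tau$ in both rounds, they contribute $-\alpha e$ and $-(1-\alpha)e$, with total $-e$.
- If $\langle\theta,e\rangle=\tau$ in both rounds, they contribute $-\alpha e$ and $\alpha e$, with total $0$.

In both constructions, leftover rounds have $x_t=0$ and $s_t=0$.

*Proof of Theorem 4.7.* (i) Use $N=\lfloor T/(4m)\rfloor\ge T/(8m)$ phases, each built as follows.

1. Choose a unit vector $e$ orthogonal to the learner's current cumulative error. This is possible because $d\ge2$.
2. Present $m$ copies of the $(e,0)$-pair. Let $ae$ be their total contribution, and choose $\sigma\in\{-1,1\}$ with $\sigma a\ge0$.
3. Present $m$ copies of the $(e,\sigma B)$-pair.

We first show that $P_D=0$. For $0<\nu<B$, let $u_t=\sigma\nu e$ throughout the phase. Its error moves monotonically from $0$ to $-\sigma me$ in step 2, and back to $0$ in step 3. Thus $u$ is $D$-valid without any ties, and $P(u)\le2\nu N$. Now let $\nu\to0$.

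Next consider the learner. All contributions in a phase are parallel to $e$. So the squared norm of the cumulative error increases by the squared norm of the phase's contribution. There are two kinds of phase.

- Suppose $\sigma\langle\theta_t,e\rangle<B$ throughout step 3. Then the phase contributes $(a+\sigma m)e$, and the squared error increases by at least $m^2$.
- Otherwise, $\sigma\langle\theta_t,e\rangle\ge B$ in some round of step 3. Some round of step 2 has $\sigma\langle\theta_t,e\rangle\le0$, since otherwise $\sigma a=-m<0$. The learner therefore moves at least $B$ within the phase.

At least $N/2\ge T/(16m)$ phases are of one kind. This gives $\|S_T\|^2\ge mT/16$ or $P(\theta)\ge BT/(16m)$.

(ii) Use the same construction with the cumulative error and the number $a$ replaced by their expectations. The result is a fixed stream with $P_D=0$.

Suppose $\mathbb E\,P(\theta)\le B/8$ on this stream. By Markov's inequality, $\max_t\|\theta_t\|<B$ with probability at least $7/8$. The expected contribution of step 3 in the direction $\sigma e$ is then at least $m(\frac78-\frac18)=\frac34m$. Consequently
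$$\big(\mathbb E\|S_T\|\big)^2\ge\|\mathbb E\,S_T\|^2\ge N\big(\tfrac34m\big)^2\ge\frac{mT}{16}. \qquad ∎$$

*Proof of Theorem 4.8.* Let $e_1,\dots,e_k$ be orthonormal, and let $\sigma_1,\dots,\sigma_k$ be independent uniform signs. Phase $i$ consists of $n=\lfloor T/(2k)\rfloor\ge T/(4k)$ copies of the $(e_i,\sigma_iB)$-pair.

The constant path $u_t=B\sum_i\sigma_ie_i$ covers every score, and each pair contributes zero to its error. It is therefore $1$-valid, so $P_D\le B\sqrt k$.

Call phase $i$ *adverse* if $\sigma_i\langle\theta_t,e_i\rangle\le0$ in its first round. That parameter is chosen before $\sigma_i$ is revealed. Hence each phase is adverse with conditional probability at least $1/2$. With probability at least $1/2$, there are at least $k/2$ adverse phases.

In an adverse phase, one of two things happens. Either $\sigma_i\langle\theta_t,e_i\rangle$ reaches $B$, and the learner moves at least $B$ within the phase. Or it does not, and the phase contributes $\sigma_ine_i$ to $S_T$. One of these cases occurs at least $k/4$ times. This gives $P(\theta)\ge Bk/4$ or $\|S_T\|\ge n\sqrt k/2\ge T/(8\sqrt k)$.

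Averaging over the signs yields a fixed stream with the stated property. ∎

### A.7 Proposition 4.9

*Proof of Proposition 4.9.* The movement bound is immediate, and $\theta_{t+1}=\eta S_t$.

A miss implies $q_t<B$, and a hit implies $q_t\ge-B$. In both cases $\langle g_t,\theta_t\rangle=(\mathrm{err}_t-\alpha)q_t\le B$. Hence $\|\theta_{t+1}\|^2\le\|\theta_t\|^2+2\eta B+\eta^2$, which gives the first bound.

For the second bound, let $K=\max_t\|S_t\|$ be attained at time $t$. Then
$$\sum_{i\le t}\langle g_i,\theta_i\rangle=\frac\eta2\Big(K^2-\sum_{i\le t}\|g_i\|^2\Big)\ge\frac\eta2(K^2-T).$$
Monotonicity of subgradients gives $\langle g_i+\gamma_i,\theta_i-u_i\rangle\le0$. By (6) and its analogue for the $g_i$,
$$\sum_{i\le t}\langle g_i,\theta_i\rangle\le\sum_{i\le t}\langle g_i,u_i\rangle-\sum_{i\le t}\langle\gamma_i,\theta_i-u_i\rangle\le2KP+2D(\eta T+P).$$
If $K\ge D$, these two inequalities give $K^2\le5DT+8KP/\eta$, so $K\le\sqrt{5DT}+8P/\eta$. If $K<D$, then $K^2\le DT$ because $K\le T$. Taking the infimum over $u$ completes the proof. ∎

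### A.8 Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* Take $\gamma_t=-(\mathbb 1\{s_t>\langle u_t,x_t\rangle\}-\alpha)x_t$. Then $U_t$ is a Euclidean martingale with increments of norm at most one. Pinelis [21, Theorem 3.5] shows that such a martingale satisfies
$$\Pr\Big(\max_{t\le T}\|U_t\|\ge D\Big)\le2e^{-D^2/(2T)}=\delta .$$
Outside this event, $P_D\le P(u)$. Now apply Theorems 4.5 and 4.6. ∎

*Proof of Corollary 5.2.* Set $\kappa=d$ and use the $\ell_1$ penalty in (1). Replace the balls for $p$ and $\xi$ by $\ell_\infty$ balls of the same radii.

Section A.1 and Steps 1 and 3 of Section A.2 use only the duality between the two norms, so they are unchanged. In Step 2, take $r'=r+3D=r(1+1/d)$. Then $\|w_t+\xi\|_\infty\le r'$ always holds, and the volume ratio is at most $e$. So (9) and Proposition 4.4 remain true.

Apply the scalar version of (3) to each coordinate, with $\varepsilon/(dT)$ in place of $\varepsilon/T$. Summing Lemma A.1 over coordinates and intervals gives (11), with movement measured in $\ell_1$. In Section A.5, the factor $4T$ becomes $4dT$, and the bound $e^{14L}$ still holds for each coordinate. ∎
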